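# Safety with an Expiry Date: Sharp Limits of Input-Gradient Regularisation against Data Poisoning

Claude

*Autonomous unpublished manuscript*

## Abstract

Penalising the squared input gradient of the loss suppresses backdoors in experiments, but longer training brings them back. We prove that this protection is temporary for kernel classifiers trained by gradient flow on the cross-entropy. Over the whole of training, a penalty of strength $\kappa$ moves the predictor by at most $(\Delta+o(1))\log\kappa$, for an explicit constant $\Delta$, while the predictor itself grows like $\log t$. When every sample is a support vector, we determine the trajectory up to an error bounded uniformly in $\kappa$ and $t$. This shows that $\Delta$ is optimal and gives the time at which a backdoor returns. For the exponential kernel we construct a poisoned data set on which attack success is $0\%$ until time of order $\kappa^{\nu}$ and $100\%$ afterwards, with $\nu$ arbitrarily close to one and perfect clean accuracy in both phases. Finally, no penalty of size $o(t)$ changes the limiting classifier. The penalty's full effect can be kept for ever by letting it grow linearly, and we find the exact critical slope.

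## 1 Introduction

An attacker who controls part of a training set can attach a trigger to some inputs and relabel them. The trained model then behaves normally until the trigger appears (Gu et al., 2017). Poisoned samples are hard to find, so defences that change only the training objective are attractive.

Granziol (2026) studies one such defence, which adds $\frac{\kappa}{2}\|\nabla_xL\|^2$ to the loss $L$. That paper argues that the penalty contracts poison-aligned modes of the input Fisher matrix exponentially fast under gradient flow. It recommends combining the penalty with augmentation and longer training. Yet its Table 1 shows that, at $\kappa=10^5$, going from 90 to 450 epochs raises the attack success rate (ASR) from $6.63\%$ to $70.68\%$.

The kernel theory in that paper uses the squared loss and a fixed quadratic penalty, whereas the deep-network experiments use cross-entropy. At a sample with margin $u$, the cross-entropy is of order $e^{-u}$, while the penalty carries a factor $e^{-2u}$. The penalty therefore weakens as the model becomes confident. We ask how long it protects, and how far a better choice of $\kappa$ can extend that time.

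**Contributions.** We analyse the non-convex penalised objective itself, from zero initialisation.

- We prove a **lifetime budget** for the defence: the defended and undefended predictors never differ by more than $\Delta\log\kappa+O(\sqrt{\log\kappa})$. Holding off a backdoor until time $T$ thus needs $\kappa$ to be at least a power of $T$.
- When all samples are support vectors, we give an **exact two-phase law** for the trajectory. It attains the budget.
- For penalties that grow at most linearly in time, we prove an **all-or-nothing law**. In the limit, each sample either has its input gradient forced to zero or is not regularised at all.
- We find the **critical growth rate** $\kappa(t)\sim a^\star t$ needed to keep the full effect of the penalty, with $a^\star$ in closed form.
- We construct a **backdoor that is fully suppressed and then fully returns** for the exponential kernel.

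We also treat weight decay and, in a weaker form, smooth homogeneous networks.

## 2 Related Work

The penalty is the double backpropagation of Drucker and Le Cun (1992). It was used against test-time attacks by Ross and Doshi-Velez (2018) and Finlay and Oberman (2019), and against poisoning by Granziol (2026), the closest work to ours. That a saturated softmax can shrink loss gradients without giving robustness is known from Carlini and Wagner (2017). Recent backdoor theory covers ridge regression, generalised linear models and a quadratic neuron (Flynn and Granziol, 2025; Flynn et al., 2026; Seddik and Seddik, 2026). It concerns poison fraction and trigger strength rather than the dynamics of this penalty.

Without a penalty, gradient descent on separable data converges in direction to the maximum-margin classifier (Soudry et al., 2018; Ji and Telgarsky, 2018). Lyu and Li (2020) and Cai et al. (2025) prove network analogues once the loss is small, and Li et al. (2019) show that adversarial training can change the limit. Lyu et al. (2024) obtain distinct early and late biases from large initialisation and small weight decay.

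This literature suggests that a fixed $\kappa$ should be asymptotically irrelevant. Our results are uniform in $\kappa$, have sharp constants, and cover growing penalties that do change the limit. We know of no earlier results of this kind. We borrow three devices: pairing the gradient with a separating direction, as in the perceptron argument; the bounded-residual argument of Soudry et al.; and the smoothed margin of Lyu and Li.

## 3 Kernel Classification Model

**Cross-entropy and the penalty.** Let $\{(x_i,y_i)\}_{i=1}^n\subset\mathbb R^d\times\{\pm1\}$ be the training set, including poisons and any finite set of augmented copies. Let $k$ be a twice continuously differentiable positive-definite kernel with Hilbert space $\mathcal H$. The margins and input gradients

$$u_i(f)=y_if(x_i)=\langle f,z_i\rangle,\qquad g_i(f)=\nabla f(x_i)=D_if$$

are bounded linear maps of $f\in\mathcal H$ (Steinwart and Christmann, 2008, Section 4.3). Put $L_i=\log(1+e^{-u_i})$ and $p_i=1/(1+e^{u_i})$. Since $\|\nabla_xL_i\|=p_i\|g_i\|$, the objective is

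$$\mathcal J=\mathcal L+\mathcal P,\qquad \mathcal L=\sum_iL_i,\qquad \mathcal P=\sum_iP_i,\qquad P_i=\frac\kappa2\,p_i^2\|g_i\|^2. \tag{1}$$

Let $f_t^\kappa$ solve $\dot f=-\nabla\mathcal J(f)$ from $f=0$, and write $\tau=\log(1+t)$. Unless stated otherwise, constants $C$ depend on the kernel, the data and any test point under discussion. They do not depend on $\kappa$ or $t$.

### 3.1 Flat classifiers

**Assumption 3.1 (Flat separability).** Some $h\in\mathcal H$ has $u_i(h)\ge1$ and $g_i(h)=0$ for all $i$.

This is assumed throughout Section 3. For the exponential kernel $\exp(-\|x-x'\|^2/2\ell^2)$ it holds whenever no input carries both labels. Indeed, $\mathcal H$ contains $e^{-\|x\|^2/2\ell^2}$ times any polynomial, so values and gradients at distinct points can be prescribed freely.

For $S\subseteq[n]$, let $h_S$ minimise $\|h\|$ subject to $u_i(h)\ge1$ for all $i$ and $g_i(h)=0$ for $i\in S$. Among feasible functions, $h_S$ is characterised by the KKT conditions

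$$h_S=\sum_i(\alpha_iz_i+D_i^*\beta_i),\qquad \alpha_i\ge0,\qquad \alpha_i\,(u_i(h_S)-1)=0,\qquad \beta_i=0\ \text{ for } i\notin S. \tag{2}$$

We call $h_0=h_\emptyset$ the *undefended* classifier and $h_\flat=h_{[n]}$ the *flat* classifier. Define

$$\Delta=\big(\|h_\flat\|^2-\|h_0\|^2\big)^{1/2}.$$

### 3.2 A budget for the defence

**Theorem 3.2 (Lifetime budget).** For all $\kappa,t\ge0$,

$$\|f_t^\kappa-f_t^0\|\le\Delta\, s+C\sqrt s,\qquad s=\log\big(e+\min(t,\kappa)\big),$$

and $\|f^0_t-\tau h_0\|\le C\sqrt\tau$. In particular, $f_t^\kappa/\tau\to h_0$ for every $\kappa$. The same holds for softmax cross-entropy with any number of classes, with the definitions in Appendix A.3.

**Corollary 3.3 (Every backdoor returns).** Suppose $h_0(x)\ne0$, and fix $\nu>\Delta\sqrt{k(x,x)}/|h_0(x)|$. Then $f^\kappa_t(x)$ has the sign of $h_0(x)$ whenever $t\ge C_\nu(1+\kappa)^\nu$.

So if a triggered input fools the undefended classifier, protecting it at time $T$ requires $1+\kappa>(T/C_\nu)^{1/\nu}$. The attacker does not need to adapt to the defence.

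### 3.3 The exact trajectory

**Assumption 3.4 (All samples are support vectors).** The $n(d+1)$ scalar functionals making up the $u_i$ and $g_i$ are linearly independent. For both $h_0$ and $h_\flat$, all multipliers $\alpha_i$ in (2) are positive.

For the exponential kernel this holds on any set of distinct inputs once $\ell$ is small. The Gram matrix of the functionals $u_i,\ell g_i$ then tends to the identity, so the minimum-norm solutions of the equality constraints have $\alpha_i\to1$. It also holds in the example of Section 4. See Hsu et al. (2021) for the corresponding phenomenon in high-dimensional linear classification.

**Theorem 3.5 (Two-phase law).** Under Assumption 3.4, with $s=\log(1+\kappa)$,

$$\big\|f_t^\kappa-\min(\tau,s)\,h_\flat-(\tau-s)_+\,h_0\big\|\le C\qquad\text{for all }\kappa,t\ge0.$$

Consequently $\|f^\kappa_t-f^0_t\|=\Delta\min(\tau,s)+O(1)$, and the constant $\Delta$ in Theorem 3.2 cannot be lowered.

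**Corollary 3.6 (Return time).** Under Assumption 3.4, suppose $h_\flat(x)<0<h_0(x)$, and put

$$\nu=1+\frac{|h_\flat(x)|}{h_0(x)}.$$

Then $f_t^\kappa(x)<0$ for $C\le t\le(1+\kappa)^\nu/C$, and $f_t^\kappa(x)>0$ for $t\ge C(1+\kappa)^\nu$.

**Remark 3.7 (The input Fisher matrix).** Let $F=\sum_ip_i^2g_ig_i^\top$. Theorem 3.5 gives $p_i\asymp e^{-\tau}$ and $g_i=(\tau-s)_+\nabla h_0(x_i)+O(1)$. Fix a direction $v$ that is not orthogonal to every $\nabla h_0(x_i)$. Then

$$v^\top Fv\asymp t^{-2}\log^2\frac{t}{1+\kappa}\qquad\text{for } t\ge C_v(1+\kappa).$$

The exponential decay that Granziol (2026) derives under a uniform non-degeneracy hypothesis therefore cannot persist in this model. Moreover, $F$ tends to zero even as the backdoor returns.

### 3.4 Growing penalties

The natural repair is to increase $\kappa$ during training. Call a locally Lipschitz schedule $\kappa(t)\ge0$ *admissible* if $a=\kappa(t)/(1+t)$ is non-increasing, and let $a_\infty$ be the limit of $a$. Examples are $\kappa_0(1+t)^b$ with $b\le1$. The flow $f_t$ now uses the current value $\kappa(t)$ in (1).

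**Theorem 3.8 (All or nothing).** For every admissible schedule there is $S\subseteq[n]$ with $f_t/\tau\to h_S$. The multipliers in (2) can be chosen so that

$$\|\beta_i\|^2\le\frac4{27}\,a_\infty\,\alpha_i^3\qquad\text{for all } i. \tag{3}$$

In particular, $\kappa(t)=o(t)$ implies $f_t/\tau\to h_0$.

The quadratic model of Granziol (2026) gives a continuum of smoothers indexed by $\kappa$. Under cross-entropy, all admissible schedules together reach only finitely many limits.

Under Assumption 3.4 the multipliers of each $h_S$ are unique. With $0/0=0$, define

$$a^\star(h_S)=\frac{27}4\max_i\frac{\|\beta_i\|^2}{\alpha_i^3}\in[0,\infty],\qquad a^\star=a^\star(h_\flat),\qquad a_{\min}=\min_{h_S\neq h_0}a^\star(h_S).$$

**Theorem 3.9 (Critical slope).** Suppose Assumption 3.4 holds and $\Delta>0$. Then $0<a_{\min}\le a^\star<\infty$, and:

1. Every admissible schedule with $a_\infty<a_{\min}$ has limit $h_0$.
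2. No admissible schedule with $a_\infty<a^\star$ has limit $h_\flat$.
3. For every $a_\infty>a^\star$, some non-decreasing admissible schedule with that slope has $\sup_t\|f_t-\tau h_\flat\|<\infty$.

**Remark 3.10 (Origin of the constant).** The penalty at a sample can be lowered by flattening $f$ or by raising the margin, and raising the margin weakens the force that flattens. Along $h_\flat$, these effects balance when $q=(1+t)p_i$ solves $q^2(\alpha_i-q)=\|\beta_i\|^2/a$. The left side is at most $4\alpha_i^3/27$. For constant $\kappa$ we have $a\approx\kappa/t$, so the balance is eventually lost.

Weight decay $\lambda$ obeys the same law, with $1/(\lambda\log(1/\lambda))$ in the role of training time. The case $\kappa=0$ is due to Rosset et al. (2003).

**Proposition 3.11 (Weight decay).** Let $\lambda_j\downarrow0$ and $\kappa_j\lambda_j\log(1/\lambda_j)\to a_\infty<\infty$. Let $f_j$ be any stationary point of $\mathcal J+\frac{\lambda_j}2\|f\|^2$ with $\kappa=\kappa_j$. Then $f_j/\log(1/\lambda_j)$ is bounded, and each of its limit points is some $h_S$ satisfying (3).

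## 4 A Backdoor That Returns

We now show that both phases occur for an additive trigger. Take $k(x,x')=\exp(-\|x-x'\|^2/2)$ and fix $\theta\in(0,1)$. For a large parameter $\sigma$, put

$$\rho=e^{-\sigma^2},\qquad N=\lceil\rho^{-3/2}\rceil,\qquad m=\lceil\theta N\rceil,\qquad n=2N+m,\qquad\delta=\rho^{1/5}.$$

An input $x=(c,\xi)$ has a signal $c\in\mathbb R^2$ and noise $\xi\in\mathbb R^{d-2}$, where $d\ge n+3$. The trigger adds $(0,\delta)$ to the signal, so it is much shorter than the kernel's length scale. The training inputs are $x_i=(c_i,\sigma e_i)$, with $e_i$ the standard basis, in three groups.

| Group | Size | Signal | Label |
|---|---|---|---|
| Clean positive | $N$ | $c_+=(1,0)$ | $+1$ |
| Clean negative | $N$ | $c_-=(-1,0)$ | $-1$ |
| Poison | $m$ | $c_P=(-1,\delta)$ | $+1$ |

Test inputs carry fresh noise of norm $\sigma$, orthogonal to $e_1,\dots,e_n$. This is the usual idealisation of high-dimensional isotropic noise. Clean test inputs have signal $c_\pm$. The attack succeeds on a test input with signal $c_P$ if it is classified as positive.

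**Theorem 4.1 (Suppression and return).** Let $\theta\in(0,1)$ and $\varepsilon>0$. For all large $\sigma$, Assumption 3.4 holds, and there are $\nu\in(1,1+\varepsilon)$ and $C$ such that, for every $\kappa\ge0$:

1. Clean test accuracy is $100\%$ for all $t\ge C$.
2. The ASR is $0\%$ for $C\le t\le(1+\kappa)^\nu/C$.
3. The ASR is $100\%$ for $t\ge C(1+\kappa)^\nu$.

Every admissible schedule with $a_\infty<a_{\min}$ eventually has ASR $100\%$. For each $a_\infty>a^\star$, some admissible schedule with that slope has clean accuracy $100\%$ and ASR $0\%$ at all large times.

On this data set, then, linear growth is the exact order needed for lasting protection. Clean validation accuracy gives no warning when the protection ends.

## 5 Deep Neural Networks

Part of the picture survives feature learning. Let a network have parameters $w$. Suppose $u_i(w)$ and $g_i(w)$ are continuously differentiable and positively homogeneous of degree $\omega\ge1$. Bias-free networks of any depth with cubed ReLU activations are examples.

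**Theorem 5.1 (The penalty drops out of the margin problem).** Fix $\kappa$, and suppose gradient flow on (1) in $w$ reaches $\mathcal J<e^{-2}$. Then $\mathcal J\to0$ and $w/(\log(1/\mathcal J))^{1/\omega}$ stays bounded. Each of its limit points is a KKT point of the unpenalised problem

$$\min\tfrac12\|w\|^2\quad\text{subject to}\quad u_i(w)\ge1\ \text{ for all } i.$$

The proof adapts Lyu and Li (2020). The statement is weaker than our kernel results: it assumes that the objective becomes small, and $\kappa$ may still affect which KKT point is reached.

## 6 Conclusion

- **Theoretical takeaway.** In the kernel model with cross-entropy, a fixed input-gradient penalty delays a backdoor by at most a power of $\kappa$ and leaves the limiting classifier unchanged.
- **Practical takeaway.** A value of $\kappa$ validated at one training length should be validated again for longer runs. In our model, keeping its effect requires scaling $\kappa$ in proportion to training time.

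The results concern gradient flow, and their constants depend on the data. They agree qualitatively with the rise in ASR reported by Granziol (2026), but we have run no experiments and prove nothing about ReLU networks trained by SGD. The exact trajectory without Assumption 3.4 remains open.

## 7 Broader Impact

This work identifies a way in which a poisoning defence can fail without any loss of clean accuracy. The attack we analyse is a standard additive trigger, so the results give attackers little that is new. They tell defenders to account for training length when evaluating such a defence.

## References

Cai, Y., Zhou, K., Wu, J., Mei, S., Lindsey, M., and Bartlett, P. L. Implicit bias of gradient descent for non-homogeneous deep networks. *ICML*, 2025.

Carlini, N. and Wagner, D. Towards evaluating the robustness of neural networks. *IEEE Symposium on Security and Privacy*, 2017.

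Drucker, H. and Le Cun, Y. Improving generalization performance using double backpropagation. *IEEE Transactions on Neural Networks*, 3(6), 1992.

Finlay, C. and Oberman, A. M. Scaleable input gradient regularization for adversarial robustness. arXiv:1905.11468, 2019.

Flynn, D. and Granziol, D. A linear approach to data poisoning. arXiv:2505.15175, 2025.

Flynn, D., Goldhirsh, H. Y., Keating, J. P., and Seroussi, I. When stronger triggers backfire: a high-dimensional theory of backdoor attacks. arXiv:2605.22481, 2026.

Granziol, D. Safety-efficacy trade off: robustness against data-poisoning. arXiv:2602.00822, 2026.

Gu, T., Dolan-Gavitt, B., and Garg, S. BadNets: identifying vulnerabilities in the machine learning model supply chain. arXiv:1708.06733, 2017.

Hsu, D., Muthukumar, V., and Xu, J. On the proliferation of support vectors in high dimensions. *AISTATS*, 2021.

Ji, Z. and Telgarsky, M. Risk and parameter convergence of logistic regression. arXiv:1803.07300, 2018.

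Li, Y., Fang, E. X., Xu, H., and Zhao, T. Inductive bias of gradient descent based adversarial training on separable data. arXiv:1906.02931, 2019.

Lyu, K., Jin, J., Li, Z., Du, S. S., Lee, J. D., and Hu, W. Dichotomy of early and late phase implicit biases can provably induce grokking. *ICLR*, 2024.

Lyu, K. and Li, J. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

Ross, A. S. and Doshi-Velez, F. Improving the adversarial robustness and interpretability of deep neural networks by regularizing their input gradients. *AAAI*, 2018.

Rosset, S., Zhu, J., and Hastie, T. Margin maximizing loss functions. *NIPS*, 2003.

Seddik, I. and Seddik, M. E. A. Why backdooring neural networks is so easy? arXiv:2609.36117, 2026.

Soudry, D., Hoffer, E., Nacson, M. S., Gunasekar, S., and Srebro, N. The implicit bias of gradient descent on separable data. *JMLR*, 19, 2018.

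Steinwart, I. and Christmann, A. *Support Vector Machines*. Springer, 2008.

## A Theoretical Proofs

### A.1 The flow in logarithmic time

A prime denotes $d/d\tau$, and differential inequalities hold almost everywhere. The flow stays in the finite-dimensional space $\mathcal V$ spanned by the $z_i$ and the ranges of the $D_i^*$. Put $q_i=e^\tau p_i$ and recall that $a=\kappa e^{-\tau}$. Differentiating (1) gives

$$f'=-e^\tau\nabla\mathcal J=\sum_i(A_iz_i+D_i^*B_i),\qquad A_i=q_i+a(1-p_i)q_i^2\|g_i\|^2,\qquad B_i=-aq_i^2g_i. \tag{4}$$

Since $q^2(A_i-q)\le4A_i^3/27$ for $q\ge0$,

$$(1-p_i)\|B_i\|^2=aq_i^2(A_i-q_i)\le\tfrac4{27}aA_i^3,\qquad (1-p_i)\|B_i\|\,\|g_i\|\le A_i. \tag{5}$$

Let $A=\sum_iA_i=e^\tau\sum_i\big(p_i+2(1-p_i)P_i\big)$. Pairing (4) with $h_\flat$ removes the $B_i$, so

$$A\le\langle f',h_\flat\rangle. \tag{6}$$

Finally, let $E=e^\tau\mathcal J$ and $R=e^\tau(\mathcal L+2\mathcal P)$, so that $E\le R\le2E$. From $1-p_i=e^{-L_i}$ and $L_ie^{-L_i}\le p_i\le L_i$ we get

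$$e^{-\mathcal J}R\le A\le R,\qquad e^{-u_i}=e^{L_i}-1\le\mathcal Je^{\mathcal J}. \tag{7}$$

**Lemma A.1 (Energy inequality).** For every admissible schedule, the flow exists for all time and $M=\sup_t\mathcal J$ is finite. For constant $\kappa$, $M=n\log2$. There is $\tau_*$, depending only on the kernel and data, such that if $\mathcal J\le1$ at some $\tau\ge\tau_*$, then $\mathcal J\le1$ afterwards. Moreover,

$$E\le C,\qquad A\le C,\qquad u_i\ge\tau-C,\qquad E'+\|f'\|^2\le A+Ce^{-\tau}, \tag{8}$$

where $C$ depends on the schedule only through an upper bound on $M$.

*Proof.* Admissibility gives $\kappa'\le\kappa$, so

$$E'\le E+e^\tau\mathcal P-\|f'\|^2=R-\|f'\|^2. \tag{9}$$

Hence $(e^{-2\tau}E)'\le-e^{-2\tau}\|f'\|^2$, and $\int e^{-2\tau}\|f'\|^2d\tau\le E(0)=n\log 2$. This excludes blow-up. By (6), it also gives times tending to infinity along which $e^{-\tau}A\to0$. Along them every $p_i$ and $P_i$ tends to zero, so $\mathcal J\to0$.

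Put $\gamma=1/\|h_\flat\|$. By (6), (7) and (9),

$$E'\le2E-\gamma^2e^{-2\mathcal J}E^2,\qquad\text{that is,}\qquad \mathcal J'\le\mathcal J-\gamma^2e^{\tau-2\mathcal J}\mathcal J^2.$$

For a suitable $\tau_*$, the last expression is negative when $\mathcal J\in[1,2]$ and $\tau\ge\tau_*$. This proves the claim about $\tau_*$, and hence $M<\infty$. For constant $\kappa$, $\mathcal J$ is non-increasing, so $M=n\log2$.

The inequality for $E$ now gives $E\le\max(n\log2,\,2e^{2M}/\gamma^2)$. The bounds on $A$ and $u_i$ follow from (7). Also $R-A\le\mathcal JR\le Ce^{-\tau}$, which with (9) completes (8). ∎

### A.2 Lifetime budget

*Proof of Theorem 3.2.* Integrate the last inequality in (8), and use Cauchy–Schwarz and (6):

$$\|f\|^2\le\tau\int_0^\tau\|f'\|^2\le\tau\langle f,h_\flat\rangle+C\tau\le\tfrac12\|f\|^2+\tfrac12\tau^2\|h_\flat\|^2+C\tau.$$

Thus $\|f\|^2\le\tau^2\|h_\flat\|^2+C\tau$. By (2), $h_0=\sum_i\alpha_i^0z_i$ with $\alpha^0_i\ge0$ and $\sum_i\alpha_i^0=\|h_0\|^2$. The margin bound in (8) then gives $\langle f,h_0\rangle\ge(\tau-C)\|h_0\|^2$. Expanding the square,

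$$\|f^\kappa-\tau h_0\|^2\le\Delta^2\tau^2+C\tau.$$

When $\kappa=0$, all $B_i$ vanish and (6) holds with $h_0$ in place of $h_\flat$. The same argument gives $\|f^0-\tau h_0\|^2\le C\tau$. Therefore

$$\|f^\kappa-f^0\|\le\Delta\tau+C\sqrt\tau\qquad\text{for all }\tau. \tag{10}$$

This settles the case $t\le\kappa$.

For $t>\kappa$ we have $s=\log(e+\kappa)$. Put $\tau_1=s+\sqrt s$. Up to time $\tau_1$, (10) is at most $\Delta s+C\sqrt s$. Since $\mathcal L$ is convex,

$$\|f^\kappa-f^0\|'\le e^\tau\|\nabla\mathcal P(f^\kappa)\|\le Ce^\tau\kappa\sum_ip_i^2\,(1+\|f^\kappa\|^2)\le C\kappa e^{-\tau}(1+\tau^2).$$

The integral of the right side over $[\tau_1,\infty)$ is at most $Cs^2e^{-\sqrt s}\le C$. ∎

*Proof of Corollary 3.3.* For every $\eta>0$, Theorem 3.2 gives

$$|f_t^\kappa(x)-\tau h_0(x)|\le\sqrt{k(x,x)}\,\big[(\Delta+\eta)\log(1+\kappa)+\eta\tau+C_\eta\big].$$

For small $\eta$ and large $C_\nu$, this is below $\tau|h_0(x)|$ whenever $\tau\ge\nu\log(1+\kappa)+\log C_\nu$. ∎

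### A.3 Several classes

Let $f=(f_1,\dots,f_K)\in\mathcal H^K$. For $c\ne y_i$, let $u_{ic}=f_{y_i}(x_i)-f_c(x_i)$, and let $\pi_{ic}$ be the softmax probability of class $c$. Put

$$p_i=\sum_{c\ne y_i}\pi_{ic}=1-e^{-L_i},\qquad P_i=\frac\kappa2\Big\|\sum_{c\ne y_i}\pi_{ic}\nabla(f_{y_i}-f_c)(x_i)\Big\|^2.$$

Let $h_0$ have minimum norm subject to all $u_{ic}\ge1$. For $h_\flat$, require also that $u_{ic}=U_i$ does not depend on $c$, and that every component has zero gradient at every $x_i$. We assume these constraints are feasible. For the exponential kernel they are, provided no input has two labels.

In the direction $h_\flat$, the derivative of $L_i$ is $-U_ip_i$, and that of each $\log\pi_{ic}$ is $-U_i(1-p_i)$. The input gradients do not change, so the derivative of $P_i$ is $-2U_i(1-p_i)P_i$. Hence (6) holds with $A=e^\tau\sum_i(p_i+2(1-p_i)P_i)$. For $\kappa=0$ it holds with $h_0$, because $\sum_c\pi_{ic}u_{ic}(h_0)\ge p_i$.

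The bounds (7) hold with $e^{-u_{ic}}\le e^{L_i}-1$, and $M=n\log K$. The loss is convex. Since $\|\nabla_f\pi_{ic}\|\le C\pi_{ic}$, the bound on $\nabla\mathcal P$ also holds. Together with the KKT conditions for $h_0$, these are the only facts used in Lemma A.1 and the proof of Theorem 3.2, so both apply unchanged. ∎

### A.4 Two-phase law

Suppose Assumption 3.4 holds. Then $u_i(h_0)=u_i(h_\flat)=1$ for all $i$. In this subsection, $\alpha_i,\beta_i$ are the multipliers of $h_\flat$. Put

$$w=f-\tau h_\flat,\qquad r_i=u_i(w)=u_i(f)-\tau.$$

We have $g_i(w)=g_i(f)$ and $q_i=(1-p_i)e^{-r_i}$. The pairs $(r_i,g_i)$ are linear coordinates for $w\in\mathcal V$.

**Lemma A.2 (Trapping).** There are $a_0\ge1$, $r_*$ and $C$, depending only on the kernel and data, with the following property. For any admissible schedule with $M\le n$, as long as $a\ge a_0$,

$$\max_ir_i<r_*,\qquad\|w\|\le C,\qquad\int_0^\tau\|w'\|^2\le C.$$

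*Proof.* Let $V=E+\langle h_\flat,w\rangle$. By (6) and (8),

$$V'\le-\|f'\|^2+2\langle f',h_\flat\rangle-\|h_\flat\|^2+Ce^{-\tau}=-\|w'\|^2+Ce^{-\tau}. \tag{11}$$

So $V\le C$. On the other hand, $E\ge e^\tau\mathcal P$ gives

$$V\ge\sum_i\Big(\alpha_ir_i+\beta_i\cdot g_i+\frac a2q_i^2\|g_i\|^2\Big)\ge\sum_i\Big(\alpha_ir_i+\frac a4q_i^2\|g_i\|^2-\frac{\|\beta_i\|^2}{aq_i^2}\Big).$$

We know that $r_i\ge-C$ and $q_i\ge e^{-M-r_i}$. With $r=\max_ir_i$, there are therefore $C_1,C_2>0$ such that

$$r\min_i\alpha_i+\frac a4\sum_iq_i^2\|g_i\|^2\le C_1+\frac{C_2e^{2r}}a. \tag{12}$$

Set $r_*=(C_1+2)/\min_i\alpha_i$ and $a_0=\max(1,C_2e^{2r_*})$. While $a\ge a_0$, (12) rules out $r=r_*$. Since $r$ is continuous and starts at zero, $r<r_*$ throughout.

The $q_i$ are then bounded below, so (12) bounds the $g_i$, and hence $w$. Thus $V$ is bounded below, and (11) bounds the integral. ∎

*Proof of Theorem 3.5.* Let $\tau_0=\log\max(1,\kappa/a_0)$. Since $|\tau_0-s|\le C$, we may replace $s$ by $\tau_0$. Lemma A.2 covers $\tau\le\tau_0$.

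For $\tau\ge\tau_0$ we have $a\le a_0e^{-(\tau-\tau_0)}$. By (4), (5) and (8), $\|f'\|\le C$. Hence $\|g_i\|\le C(1+\tau-\tau_0)$. Put

$$\tilde w=f-\tau_0h_\flat-(\tau-\tau_0)h_0.$$

Then $u_i(\tilde w)=r_i$ and $q_i=e^{-r_i}+O(e^{-\tau})$. So (4) becomes

$$\tilde w'=\sum_i(e^{-r_i}-\alpha_i^0)z_i+\zeta,\qquad\|\zeta\|\le Ce^{-(\tau-\tau_0)}(1+\tau-\tau_0)^2.$$

Fix $w_*\in\mathcal V$ with $u_i(w_*)=-\log\alpha_i^0$. The inner product of the sum with $\tilde w-w_*$ is

$$\sum_i(e^{-r_i}-\alpha_i^0)(r_i+\log\alpha_i^0)\le0.$$

Thus $\|\tilde w-w_*\|'\le\|\zeta\|$. As $\|\tilde w(\tau_0)\|\le C$ and $\int\|\zeta\|\le C$, the first claim follows.

Finally, $\langle h_\flat,h_0\rangle=\sum_i\alpha_i^0=\|h_0\|^2$, so $\|h_\flat-h_0\|=\Delta$. Subtracting the law for $\kappa=0$ gives the second claim. ∎

*Proof of Corollary 3.6.* By Theorem 3.5, $f_t^\kappa(x)=\tau h_\flat(x)+O(1)$ for $\tau\le s$, and $f_t^\kappa(x)=(\tau-\nu s)h_0(x)+O(1)$ for $\tau\ge s$. ∎

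### A.5 All or nothing

Only Assumption 3.1 is used here, and constants may depend on the schedule.

**Lemma A.3 (Identifying limits).** Let $\tau_j\to\infty$ and $\kappa_je^{-\tau_j}\to a_\infty<\infty$. Suppose that $f_j/\tau_j$ and $-e^{\tau_j}\nabla\mathcal J(f_j)$, computed with $\kappa=\kappa_j$, both tend to $h$. Then $h=h_S$ for some $S$, with multipliers satisfying (3).

*Proof.* Relations (4)–(6) are algebraic, so they apply at $f_j$ with $f'$ read as $-e^{\tau_j}\nabla\mathcal J(f_j)$. By (6), $A$ is bounded. Since $q_i\le A$, we get $p_i\to0$ and $u_i(h)\ge1$. By (5), the $B_i$ are bounded. Pass to a subsequence with $A_i\to\alpha_i\ge0$ and $B_i\to\beta_i$. Then $h=\sum_i(\alpha_iz_i+D_i^*\beta_i)$, and (5) gives (3).

If $u_i(h)>1$, then $q_i$ is exponentially small in $\tau_j$ while $\|g_i\|=O(\tau_j)$, so $\alpha_i=0$. If $g_i(h)\ne0$, then $\|g_i(f_j)\|\to\infty$, and the second part of (5) gives $\beta_i=0$. Thus $h$ is feasible and satisfies (2) for $S=\{i:g_i(h)=0\}$. ∎

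*Proof of Theorem 3.8.* By (4) and (8),

$$\langle f,f'\rangle=\sum_iA_iu_i-2e^\tau\mathcal P\ge\tau A-C.$$

Let $G=f/\tau$ for $\tau\ge1$, so that $G'=(f'-G)/\tau$. Using (8) again,

$$\langle G,f'-G\rangle=-\|f'-G\|^2+\|f'\|^2-\langle G,f'\rangle\le-\|f'-G\|^2-E'+C/\tau.$$

Since $E\ge0$, it follows that

$$\Big(\tfrac12\|G\|^2+\frac E\tau\Big)'\le-\frac{\|f'-G\|^2}\tau+\frac C{\tau^2}.$$

So $G$ is bounded and $\int_1^\infty\|f'-G\|^2\,d\tau/\tau<\infty$.

As $T\to\infty$, the minimum of $\|f'-G\|$ on $[T,2T]$ therefore tends to zero. By Cauchy–Schwarz, so does the oscillation of $G$ on that interval. Every limit point of $G$ is thus a common limit of $G$ and $f'$ along some sequence, and Lemma A.3 applies to it.

The limit set of a bounded continuous curve in $\mathcal V$ is connected. Here it is also finite, so $G$ converges. If $a_\infty=0$, then (3) forces every $\beta_i=0$, and (2) identifies the limit as $h_0$. ∎

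*Proof of Proposition 3.11.* Drop the index $j$ and define $\tau$ by $\tau e^\tau=1/\lambda$. Then $\tau\sim\log(1/\lambda)$ and $a=\kappa\lambda\tau\to a_\infty$. Stationarity says that $G=f/\tau$ equals $-e^\tau\nabla\mathcal J(f)$. By Lemma A.3, it suffices to bound $G$.

By (4), $\|G\|^2\le\sum_iA_iu_i(G)$. By (6), the terms with $u_i(G)\le2$ contribute at most $2\|h_\flat\|\|G\|$. For the other terms, $q_i\le e^{-\tau(u_i(G)-1)}$ and $\|g_i\|\le C\tau\|G\|$, so they contribute $o(1)(1+\|G\|^2)$. Hence $G$ is bounded. ∎

### A.6 Critical slope

*Proof of Theorem 3.9.* If $a^\star(h_S)=0$, then all $\beta_i$ vanish and $h_S=h_0$. So $a_{\min}>0$. Since $h_\flat\ne h_0$ and the $\alpha_i$ of $h_\flat$ are positive, $a_{\min}\le a^\star<\infty$. Parts 1 and 2 follow from (3).

For part 3, use the notation of Section A.4. On bounded sets of $(w,a)$, equation (4) reads

$$w'=-\nabla\Psi_a(w)+O(e^{-\tau}),\qquad\Psi_a(w)=\sum_i\Big(e^{-r_i}+\frac a2e^{-2r_i}\|g_i\|^2+\alpha_ir_i+\beta_i\cdot g_i\Big). \tag{13}$$

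*Equilibria.* Write $\bar q_i=e^{-r_i}$. The critical points of $\Psi_a$ on $\mathcal V$ are given by

$$g_i=-\frac{\beta_i}{a\bar q_i^2},\qquad\bar q_i^2(\alpha_i-\bar q_i)=\frac{\|\beta_i\|^2}a.$$

For $a>a^\star$, each cubic has exactly one root in $(2\alpha_i/3,\alpha_i]$. These roots define a critical point $w(a)$ that is smooth in $a$.

In the $i$th block of the Hessian at $w(a)$, the $g_i$ part is $a\bar q_i^2I$. Its Schur complement is

$$\bar q_i-2a\bar q_i^2\|g_i\|^2=3\bar q_i-2\alpha_i>0.$$

So the Hessian is positive definite.

Any other positive root has $\bar q_i^2\le3\|\beta_i\|^2/(a\alpha_i)$. We can therefore fix $a_1>\max(a_0,a_\infty)$ so large that $w(a_1)$ is the only critical point of $\Psi_{a_1}$ with all $r_i\le r_*$.

*Reaching the equilibrium.* Start with $\kappa(t)=\max(\kappa_0,a_1(1+t))$. The constant phase ends at $\tau=\log(\kappa_0/a_1)$, and during it $\mathcal J\le Ce^{-\tau}$ with $C$ independent of $\kappa_0$. For large $\kappa_0$, this phase ends after $\tau_*$ with $\mathcal J\le1$. Hence $M\le n$ by Lemma A.1.

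Lemma A.2 now applies for all time. So $w$ is bounded and $w'\to0$ along a sequence of times tending to infinity. By (13), $w\to w(a_1)$ along that sequence.

*Lowering the slope.* By compactness, there are $\eta,c_0>0$ such that $\nabla^2\Psi_a\succeq c_0I$ on the ball of radius $2\eta$ about $w(a)$, for all $a\in[a_\infty,a_1]$. Choose a late time $\tau_2$ with $\|w-w(a_1)\|<\eta$. From then on, decrease $a$ at the rate $a'=-\epsilon$ until it reaches $a_\infty$, and hold it there. Inside the ball, (13) gives

$$\|w-w(a)\|'\le-c_0\|w-w(a)\|+C\epsilon+Ce^{-\tau_2},$$

with $C$ independent of $\epsilon$ and $\tau_2$. For small $\epsilon$ and large $\tau_2$, the right side is negative at distances between $\eta$ and $2\eta$. So $w$ stays bounded. The schedule is admissible, and $\kappa=ae^\tau$ is non-decreasing if $\epsilon\le a_\infty$. ∎

## B Poisoning Proofs

In this appendix $\sigma\to\infty$, and implied constants depend only on $\theta$. We write $X\approx Y$ for $X-Y=O(\sigma^C\rho^{1/10})$. We also write $k$ for the exponential kernel on $\mathbb R^2$. Note that $\rho N\asymp\rho^{-1/2}$, and that $k(x_i,x_l)=\rho\,k(c_i,c_l)$ for $i\ne l$.

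**Lemma B.1 (The undefended classifier is backdoored).** For large $\sigma$, all multipliers $\alpha_i$ of $h_0$ are positive. Its test values at the signals $c_+,c_-,c_P$ tend to $+1,-1,+1$.

*Proof.* Let $h=\sum_i\mu_ik(\cdot,x_i)$ interpolate the labels. By symmetry, $\mu_i$ takes a single value $\mu_j$ on each group $j\in\{+,-,P\}$. Let $n_j$ be the group size, and put

$$T_j=\rho n_j\mu_j,\qquad\eta=e^{-\delta^2/2},\qquad U=T_-+\eta T_P,\qquad Z=(1-\eta^2)T_P.$$

The test value at $c_j$ is $\sum_{j'}k(c_j,c_{j'})T_{j'}$. For the three groups this equals

$$T_++e^{-2}U,\qquad e^{-2}T_++U,\qquad\eta(e^{-2}T_++U)+Z.$$

The interpolation equations say that these values equal $y_j-(1-\rho)\mu_j$.

Each $\mu_j$ is a linear form in $(T_+,U,Z)$ with coefficients $O(1/(\rho N\delta^2))=O(\rho^{1/10})$. The system therefore converges to an invertible one, and

$$T_+\to\frac1{1-e^{-2}},\qquad U\to-\frac1{1-e^{-2}},\qquad Z\to2.$$

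So $\mu_j\to0$, which gives the test values. Also $T_+>0$, $T_P\to+\infty$ and $T_-\to-\infty$. Hence $\alpha_i=y_i\mu_i>0$, and $h=h_0$ by (2). ∎

**Lemma B.2 (The flat classifier ignores the trigger).** For large $\sigma$, all multipliers $\alpha_i$ of $h_\flat$ are positive. Its test value $\Phi(c)$ at signal $c$ satisfies

$$\Phi(c_+)\approx\frac1{1+\sigma^2},\qquad\Phi(c_-)\approx\Phi(c_P)\approx-\frac{1-\theta}{(1+\theta)(1+\sigma^2)}.$$

*Proof.* Let $h$ be the unique element of $\mathcal V$ with $h(x_i)=y_i$ and $\nabla h(x_i)=0$ for all $i$. Write

$$h=\sum_i\phi_i,\qquad\phi_i(x)=\big[\mu_i+\beta_i\cdot(x-x_i)\big]k(x,x_i),\qquad\|\phi_i\|^2=\mu_i^2+\|\beta_i\|^2.$$

Let $b_i\in\mathbb R^2$ be the signal part of $\beta_i$, and let $\beta_{il}$ be its component along $e_l$. By reflection symmetry, $\beta_{il}=0$ for $l>n$.

*Step 1: the coefficients are bounded.* Products over coordinates of the functions $\psi_j(s)=s^je^{-s^2/2}/\sqrt{j!}$ form an orthonormal basis of $\mathcal H$ (Steinwart and Christmann, 2008, Section 4.4). Let $\Pi_i$ project onto the basis elements of degree at least two in $\xi_i$ and at most one in every other noise coordinate. These projections are mutually orthogonal.

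The function $\phi_l$ has degree at most one in each noise coordinate other than $\xi_l$. Hence $\Pi_ih=\Pi_i\phi_i$.

In the coordinate $\xi_i$, the function $\phi_i$ lies in the span of the orthonormal pair $e^{-(s-\sigma)^2/2}$ and $(s-\sigma)e^{-(s-\sigma)^2/2}$. Their components along $\psi_0$ and $\psi_1$ are their values and derivatives at zero, which are $O(\sigma^2\sqrt\rho)$. So $\|\Pi_i\phi_i\|^2\ge\frac12\|\phi_i\|^2$ for large $\sigma$. Therefore

$$\tfrac12\sum_i\|\phi_i\|^2\le\|h\|^2=\sum_i\mu_iy_i\le\Big(n\sum_i\|\phi_i\|^2\Big)^{1/2},$$

which gives $\sum_i\|\phi_i\|^2\le4n$.

By permutation symmetry, $\mu_i$, $b_i$, $\beta_{ii}$ and $\sum_l\beta_{li}^2$ depend only on the group of $i$. Each group has $\Omega(n)$ members, so all four quantities are $O(1)$.

*Step 2: the interpolation equations.* The test value of $h$ is

$$\Phi(c)=\rho\sum_l\big[\mu_l-\sigma\beta_{ll}+b_l\cdot(c-c_l)\big]k(c,c_l). \tag{14}$$

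Direct substitution gives

$$h(c,se_i)=\phi_i(c,se_i)+e^{(\sigma^2-s^2)/2}\big[\Phi(c)+\zeta_i(c,s)\big],$$

where $\zeta_i$ is $\rho s\sum_{l\ne i}\beta_{li}k(c,c_l)$ minus the $i$th term of (14). By Step 1 and Cauchy–Schwarz, $\zeta_i$ and its first derivatives at $(c_i,\sigma)$ are $O(\sigma\rho\sqrt n)=O(\sigma\rho^{1/4})$.

Taking the value, the $c$-gradient and the $s$-derivative at $(c_i,\sigma)$ yields

$$\mu_i\approx y_i-\Phi(c_i),\qquad b_i\approx-\nabla\Phi(c_i),\qquad\beta_{ii}\approx\sigma\Phi(c_i). \tag{15}$$

In particular, $\Phi$ and $\nabla\Phi$ are $O(1)$ at the three signals.

*Step 3: the trigger has negligible effect.* By (14), the third derivatives of $\Phi$ are $O(\sigma\rho n)$ everywhere. Apply the trapezoid rule to $\partial_2\Phi$ on the segment from $c_-$ to $c_P$:

$$\Phi(c_P)-\Phi(c_-)=\frac\delta2\big[\partial_2\Phi(c_-)+\partial_2\Phi(c_P)\big]+O(\delta^3\sigma\rho n)=O(\delta+\sigma\rho^{1/10}).$$

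So $\Phi(c_P)\approx\Phi(c_-)$.

*Step 4: the values.* Divide (14) by $\rho N$ and replace $c_P$ by $c_-$. The replacement changes values and gradients by $O(\sigma\delta)$. The result has the form

$$\sum_\pm\big[\Gamma_\pm+\bar b_\pm\cdot(c-c_\pm)\big]k(c,c_\pm).$$

Here $\Gamma_+$ is $N^{-1}\sum_l(\mu_l-\sigma\beta_{ll})$ over the clean positive group, and $\Gamma_-$ is the same sum over the other two groups.

By Step 2, the values and gradients of this function at $c_\pm$ are $O(1/(\rho N)+\sigma\delta)\approx0$. They are obtained from $(\Gamma_\pm,\bar b_\pm)$ by an invertible $6\times6$ Gram matrix that does not depend on $\sigma$. Hence $\Gamma_\pm\approx0$.

By (15), $\mu_l-\sigma\beta_{ll}\approx y_l-(1+\sigma^2)\Phi(c_l)$. With Step 3, the relations $\Gamma_\pm\approx0$ become

$$1-(1+\sigma^2)\Phi(c_+)\approx0,\qquad\theta-1-(1+\theta)(1+\sigma^2)\Phi(c_-)\approx0.$$

These are the stated values. Finally, (15) gives $\alpha_i=y_i\mu_i=1+O(\sigma^{-2})>0$, so $h=h_\flat$ by (2). ∎

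*Proof of Theorem 4.1.* The inputs are distinct, so Lemmas B.1 and B.2 give Assumption 3.4 and $\Delta>0$.

Both $h_0$ and $h_\flat$ classify every clean test input correctly, with values that do not depend on the test noise. Since $k(x,x)=1$, Theorem 3.5 gives part 1.

At every triggered test input, $h_\flat(x)<0<h_0(x)$. Corollary 3.6 gives parts 2 and 3, with

$$\nu=1+(1+o(1))\,\frac{1-\theta}{(1+\theta)\sigma^2}.$$

The statements about schedules follow from parts 1 and 3 of Theorem 3.9. ∎

## C Deep Network Proofs

*Proof of Theorem 5.1.* Work after the time at which $\mathcal J<e^{-2}$. Constants may depend on $\kappa$ and the trajectory. The flow exists for all time because $\int\|\dot w\|^2dt$ is bounded. Put $\Lambda=\log(1/\mathcal J)-2>0$.

By (7), $u_i\ge\log(1/\mathcal J)-\mathcal J$, and so $e^{-\mathcal J}u_i\ge\Lambda+1$. Euler's identity and (7) then give

$$\langle w,\dot w\rangle=\omega\sum_i\big[(p_i+2(1-p_i)P_i)u_i-2P_i\big]\ge\omega\big[(\Lambda+1)(\mathcal L+2\mathcal P)-2\mathcal P\big]\ge\omega\Lambda\mathcal J. \tag{16}$$

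In particular $\dot\Lambda=\|\dot w\|^2/\mathcal J>0$, so we may use $\varsigma=\omega^{-1}\log\Lambda$ as time. Let $G=\Lambda^{-1/\omega}w$. Then

$$\frac{dG}{d\varsigma}=W-G,\qquad W=\omega\Lambda^{1-1/\omega}\mathcal J\,\frac{\dot w}{\|\dot w\|^2}.$$

Inequality (16) says that $\langle G,W\rangle\ge\|W\|^2$. Hence

$$\frac{d}{d\varsigma}\,\tfrac12\|G\|^2\le-\|W-G\|^2.$$

So $G$ is bounded, and (16) gives $\|\dot w\|\ge\Lambda^{1-1/\omega}\mathcal J/C$. Thus $\dot\Lambda$ is bounded away from zero while $\Lambda$ is bounded, which forces $\Lambda\to\infty$. Since $\int\|W-G\|^2d\varsigma<\infty$, every limit point $G_\infty$ of $G$ is a common limit of $G$ and $W$ along some sequence, as in Section A.5.

Now $\dot w=\sum_ip_i\nabla u_i(w)-\nabla\mathcal P$, and homogeneity gives $\|\nabla\mathcal P\|\le C\mathcal J^2\Lambda^3$ for $\Lambda\ge1$. Therefore

$$W=\sum_i\alpha_i\nabla u_i(G)+O(\mathcal J\Lambda^3),\qquad0\le\alpha_i=\frac{\omega\Lambda^{2-2/\omega}\mathcal Jp_i}{\|\dot w\|^2}\le\frac{Cp_i}{\mathcal J}\le C.$$

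We have $u_i(G)=u_i(w)/\Lambda\ge1$. If $u_i(G_\infty)>1$, then $p_i/\mathcal J\le e^{2+\Lambda(1-u_i(G))}\to0$ along the sequence, so $\alpha_i\to0$. Passing to a subsequence on which the $\alpha_i$ converge gives the KKT conditions at $G_\infty$. Since $\Lambda\sim\log(1/\mathcal J)$, the theorem follows. ∎
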